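# What the spectral form factor of weakly coupled Haar-random subsystems reveals about their interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic subsystems coupled by independent random phases show a spectral transition controlled by one scaling parameter. We ask which other interactions produce the same transition, and what the spectrum reveals about those that do not. We consider a fixed number of Haar-random subsystems of dimension $N\to\infty$, coupled by a deterministic gate $1+A$ for which $A$ and all its partial traces have bounded Frobenius norm. For such gates we prove an exact formula for every limit of the time-smoothed spectral form factor on the Heisenberg scale. The single-parameter transition occurs if and only if the operator norm of $A$ tends to zero across every proper bipartition of its tensor legs. For two subsystems and gates that give asymptotically equal decay rates to the uncoupled levels, we classify all transitions. In particular, two continuous interaction potentials give the same form factor exactly when their two-body parts have the same singular values. The kicked-rotor coupling, applied to Haar-random subsystems, therefore lies outside the class of independent phases.

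---

Quantum chaos is commonly recognized by random-matrix level statistics [1]. A tensor product of large chaotic subsystems instead has Poissonian levels [2], and a very weak interaction suffices to correlate them again. The random matrix transition ensemble (RMTE) describes this process by a diagonal coupling with independent phases [3,4]. Fritzsch and Kieler [5] computed its spectral form factor (SFF) at short times, extrapolated the result to the Heisenberg time, and found a dependence on one parameter $\Gamma$. They also used independent phases to model two kicked rotors coupled by a smooth potential. Field-theoretic and semiclassical treatments of coupled subsystems have followed [6,7].

The Gaussian coupling matrix elements of the RMTE [4] point to the critical Rosenzweig–Porter model [8], whose SFF is known [9]. Other couplings can behave differently. Herrmann et al. [10] found non-Gaussian matrix elements for a product coupling and derived the resulting spacing distribution perturbatively. Craps et al. [11] gave numerical evidence that the distribution of matrix elements controls transitions from integrability to chaos, and suggested extracting information on the Hamiltonian from such data. Neither work gives a criterion on the interaction or proves that different interactions can be told apart at finite coupling.

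Here we ask how much of the interaction can be read off the SFF. For weak gates, defined below, we obtain an exact formula for the limiting SFF and a necessary and sufficient condition for the RMTE transition. For two subsystems and the subclass of flat gates, we find a complete set of invariants. These results hold at every finite $\Gamma$. We then apply them to the kicked-rotor coupling and evaluate the limit of small $\Gamma$. The proofs are in the appendices.

*Transition ensemble with a general gate.*—Fix $L\ge2$, put $D=N^L$, and let

$$\mathcal U=\mathcal U_{\rm c}\,(\mathcal U_1\otimes\cdots\otimes\mathcal U_L),\qquad A=\mathcal U_{\rm c}-1. \tag{1}$$

The $\mathcal U_j$ are independent CUE$(N)$ matrices and $\mathcal U_{\rm c}$ is a deterministic unitary. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A sequence of gates is *weak* if

$$\|A\|_F\to\Gamma,\qquad \sup_N\|\mathrm{tr}_SA\|_F<\infty\quad\text{for all }S\subset\{1,\dots,L\}. \tag{2}$$

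For independent centered phases $\epsilon\xi$ with $\mathrm{Var}\,\xi=\sigma^2$, this $\Gamma$ is the parameter $\sigma\epsilon N^{L/2}$ of Ref. [5].

For $L=2$ the condition on partial traces is no restriction. We may absorb the product gate closest to $\mathcal U_{\rm c}$ into the Haar factors. Minimality gives $\mathrm{tr}_j(A-A^\dagger)=0$, and $A+A^\dagger=-A^\dagger A$ has bounded trace norm.

The tensor $A$ has $L$ output legs and $L$ input legs. For a set $B$ of legs, let $A_B$ be the matrix whose rows are indexed by $B$ and whose columns are indexed by the other legs. The cut $B$ is *proper* if $B$ and its complement are nonempty. It is *one-sided* if $B$ is nonempty and contains only outputs or only inputs.

We call a weak sequence *flat* if $\|A_B\|\to0$ for all one-sided cuts. Since $A$ is normal, this is equivalent to

$$\Delta_N=\sum_{S\subsetneq\{1,\dots,L\}}\|\mathrm{tr}_SA^\dagger A\|_F^2\to0. \tag{3}$$

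Let $|n\rangle$, with $n=(n_1,\dots,n_L)$, be the uncoupled eigenstates. Up to $o(1)$, $\Delta_N$ is the variance of the golden-rule decay rate $D\langle n|A^\dagger A|n\rangle$. Flat gates thus give typical levels the same rate $\Gamma^2$. Flipping the sign of one product basis state is an example of a weak gate that is not flat.

For real $c$, define the Hermitian Cayley transform and its matrix elements by

$$V=iA\left[1+(\tfrac12-ic)A\right]^{-1},\qquad a_{nm}=D\langle n|V|m\rangle. \tag{4}$$

We call $c$ *admissible* if this inverse is bounded uniformly in $N$. For flat gates we always take $c=0$. In general an admissible $c$ exists along a subsequence, because $\mathcal U_{\rm c}$ has boundedly many eigenvalues in the left half-circle.

The *generic array* is the restriction of $a$ to the levels $(j,\dots,j)$, relabeled $0,1,2,\dots$. Its entries have bounded moments (Appendix A), so its finite-dimensional distributions converge along a further subsequence.

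*Spectral form factor.*—The local spectrum $\Xi_N$ consists of the real $E$ for which $e^{-iE/D}$ is an eigenvalue of $\mathcal U$, counted with multiplicity. With $K(t)=\mathbb E|\mathrm{tr}\,\mathcal U^t|^2$, we regard the rescaled SFF as the measure

$$\kappa_N=D^{-2}\sum_{t\ge1}K(t)\,\delta_{t/D}.$$

Convergence of $\kappa_N$ always refers to continuous, compactly supported test functions of $\tau=t/D$. A limit $\kappa$ is determined by either of the transforms

$$F(\eta)=\int e^{-2\eta\tau}\kappa(d\tau),\qquad \Phi(\eta)=\int_\eta^\infty\Big[\frac1y-2F(y)\Big]dy. \tag{5}$$

In terms of a density, $\Phi$ is the Laplace transform of $[1-\kappa(\tau)]/\tau$ at $2\eta$. Our first main result expresses it through the self-energy of a single level.

**Theorem 1.** *Consider a weak sequence with admissible $c$ whose off-diagonal generic array converges in law to $(a_{nm})_{n\ne m}$, and set $a_{nn}=0$. Let $x_1,x_2,\dots$ be an independent Poisson process on $\mathbb R$ of intensity $1/2\pi$. Restrict the matrix $x_n\delta_{nm}+a_{nm}$ and the vector $(a_{n0})$ to the indices $n\geq1$ with $-M\le x_n\le e^{2\pi c}M$, and call the results $H_M$ and $v_M$.*

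*As $M\to\infty$, the spectrum of $H_M$ converges in law to a point process $\Xi$. For $\mathrm{Im}\,z>0$, the quantity $v_M^\dagger(H_M-z)^{-1}v_M$ converges in every $L^p$, $p<\infty$, to a limit $\Sigma(z)$.*

*As $N\to\infty$, we have $\Xi_N\to\Xi$ in law and $\kappa_N\to\kappa$. The law of $\Xi$ determines $\kappa$, and*

$$\Phi(\eta)=\mathbb E\ln\Big[1+\frac{\mathrm{Im}\,\Sigma(i\eta)}{\eta}\Big]\qquad\text{for all }\eta>0. \tag{6}$$

*Universality.*—Let $\Xi^{\rm G}_\Gamma$ and $\kappa^{\rm G}_\Gamma$ be the limits in Theorem 1 when $c=0$ and the $a_{nm}$, $n<m$, are independent circular complex Gaussians of variance $\Gamma^2$. This is the local form of the critical Rosenzweig–Porter model. Our second main result identifies the gates that lead to it.

**Theorem 2.** *For a weak sequence the following are equivalent.*

1. *$\|A_B\|\to0$ for every proper cut $B$.*
2. *$\Xi_N\to\Xi^{\rm G}_\Gamma$ in law.*
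3. *$\kappa_N\to\kappa^{\rm G}_{\Gamma'}$ for some $\Gamma'$.*

For $\Gamma>0$, the first condition says that $A/\|A\|_F$, viewed as a state of $2L$ parties, has diverging Rényi-2 entanglement across every proper cut. By the third condition, refitting the scaling parameter cannot repair a failure of universality.

The RMTE with bounded centered phases satisfies the criterion. There $A=i\epsilon\xi$ up to a term of bounded trace norm and vanishing Frobenius norm. Pairing the phases gives $\mathbb E\|\mathrm{tr}_SA\|_F^2=O(1)$, and $\mathbb E\,\mathrm{tr}(A_BA_B^\dagger)^2=O(1/N)$ for proper $B$. Its SFF at fixed phases therefore converges to $\kappa^{\rm G}_\Gamma$ in probability.

*Higher moments of the interaction.*—When universality fails, the SFF contains further information. It first decides whether the gate is flat. For flat gates it then determines all the moments $\mu_r=\lim_N\mathbb E|a_{01}|^{2r}$ of the generic array.

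**Theorem 3.** *Consider a weak sequence for which $\kappa_N$ converges, and let $\eta\to\infty$.*

*(a) We have $\Phi(\eta)=\Gamma^2/2\eta+O(\eta^{-2})$. The sequence is flat if and only if $\Phi(\eta)=\ln(1+\Gamma^2/2\eta)+O(\eta^{-3})$.*

*(b) If it is flat, all $\mu_r$ exist and $\Phi$ has an asymptotic expansion to all orders. The coefficient of $(2\eta)^{1-2r}$ is*

$$\frac{(-1)^{r-1}}{r}\binom{2r-2}{r-1}\mu_r+\big(\text{a universal polynomial in }\mu_1,\dots,\mu_{r-1}\big).$$

*Hence $\kappa$ determines every $\mu_r$. In particular, $\mu_1=\Gamma^2$ and*

$$\Phi(\eta)=\ln\Big(1+\frac{\Gamma^2}{2\eta}\Big)-\frac{\mu_2}{(2\eta)^3}+O(\eta^{-4}), \tag{7}$$

$$\mu_2=2\Gamma^4+\lim_N\sum_{B\text{ proper}}\mathrm{tr}(A_BA_B^\dagger)^2. \tag{8}$$

Equation (7) is the transform of $\kappa(\tau)=e^{-\Gamma^2\tau}+\mu_2\tau^3/2+\cdots$. In this sense all flat gates with the same $\Gamma$ share the initial exponential decay found in Ref. [5], and they can first differ at third order.

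For $L=2$, label the outputs $1,2$ and the inputs $1',2'$. The singular values of the realignment $A_{\{1,1'\}}$ are the operator Schmidt coefficients of $A$. The matrix $A_{\{1,2'\}}$ is its partial transpose. Merge the singular values of these two matrices into one list $s_1^{(N)}\ge s_2^{(N)}\ge\cdots$, padded with zeros. Our third main result is that $\Gamma$ and the limit of this list classify the transitions of flat gates.

**Theorem 4.** *Let $L=2$. For a flat weak sequence, $\kappa_N$ converges if and only if every $s_\alpha^{(N)}$ has a limit $s_\alpha$. In that case $\Xi_N$ converges as well. The limiting entries $a_{nm}$, $n<m$, are independent and rotation invariant, with*

$$\psi(\tau):=\mathbb E\,J_0(2\tau|a_{01}|)=e^{-\Gamma^2\tau^2}\prod_\alpha\frac{e^{s_\alpha^2\tau^2}}{1+s_\alpha^2\tau^2}. \tag{9}$$

*For two such sequences, equality of $\kappa$, equality of the law of $\Xi$, and equality of $(\Gamma;s_1,s_2,\dots)$ are equivalent.*

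*Kicked-rotor coupling.*—Let $L=2$ and $\mathcal U_{\rm c}=\exp[iv(q_1,q_2)/N]$, where $v$ is real and continuous on $[0,1]^2$ and each $q_j$ runs over a grid of spacing $1/N$. The row and column means of $v$ on the grid form a product gate, which we absorb into the subsystems.

The remaining sequence is weak. It is also flat, because $\|A\|=O(1/N)$. The partial transpose equals $A$. The realignment reduces to the $N\times N$ matrix of diagonal entries of $A$, which discretizes an integral operator. Thus the $s_\alpha$ are the singular values of the integral operator whose kernel is $v$ with its one-body parts removed, and $\Gamma^2=\sum_\alpha s_\alpha^2$.

By Theorem 4, the SFF determines all these singular values and depends on nothing else. By Theorem 2, no continuous potential with a nonzero two-body part gives the RMTE transition. For the rotor coupling $v\propto\cos2\pi(q_1+q_2)$ we obtain

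$$s_1=s_2=\Gamma/\sqrt2,\qquad s_3=0,\qquad \mu_2=3\Gamma^4,$$

whereas independent phases give $\mu_2=2\Gamma^4$. The first two orders in Eq. (7) coincide, which is consistent with the numerical agreement reported in Ref. [5].

Universality does not require a random gate. The contact interaction $\exp(i\Gamma\delta_{q_1q_2}/\sqrt N)$ satisfies the criterion after removal of a global phase. Quite different gates can also share a non-universal transition. With $\mathbb F$ the swap operator, the exchange gate $\exp(i\Gamma\mathbb F/N)$ has $s=(\Gamma,0,\dots)$, coming from its partial transpose. Its limiting level statistics are therefore those of a product potential $v_1(q_1)v_2(q_2)$ with the same $\Gamma$.

*Perturbative regime.*—At small coupling, Eq. (6) can be evaluated in closed form.

**Theorem 5.** *Take a flat sequence as in Theorem 1, and let $\Phi_\lambda$ belong to the gates obtained by replacing $V$ with $\lambda V$. For every $y>0$,*

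$$\lim_{\lambda\downarrow0}\lambda^{-1}\Phi_\lambda(\lambda y)=\mathbb E\Big[\sqrt{y^2+|a_{01}|^2}-y\Big]. \tag{10}$$

Since $\sqrt{y^2+b^2}-y=\int_0^\infty bJ_1(2b\tau)e^{-2y\tau}d\tau/\tau$, this is the transform of $\kappa(\tau)\simeq1+\psi'(\tau)/2$. For independent phases and for the rotor coupling, Eq. (9) gives respectively

$$\kappa(\tau)\simeq1-\Gamma^2\tau\,e^{-\Gamma^2\tau^2},\qquad \kappa(\tau)\simeq1-\frac{\Gamma^2\tau}{(1+\Gamma^2\tau^2/2)^3}. \tag{11}$$

The first expression is the perturbative formula of Ref. [5]. In the second, a power law replaces the Gaussian approach to the plateau.

*Summary and outlook.*—Among weak gates between Haar-random subsystems, the RMTE transition occurs exactly when the interaction is small across every proper cut. For two subsystems, flat gates produce a family of transitions with infinitely many parameters, all of which can be recovered from the SFF.

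Our limits are taken at fixed $L$ and after smoothing in $\tau$. The expressions in the time domain are proved only in the sense of Eqs. (7) and (10), and we make no claim about deterministic subsystem dynamics. Complete invariants for gates that are not flat, and for flat gates with $L\ge3$, remain to be found.

---

*Appendix A: The uncoupled system.*—We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Constants in $\lesssim$ may depend on $L$, $p$, $c$ and the assumed uniform bounds, but not on $N$ or $M$. We label the eigenphases of each $\mathcal U_j$ in random order. The eigenvector matrices are then Haar distributed and independent of the eigenphases. The uncoupled eigenvalues are $z_n=e^{-i\theta_n}$, and $x_n=D\theta_n\in(-\pi D,\pi D]$.

**Lemma 1.** *Let $\int$ denote the normalized integral over the circle. For $L\ge1$, bounded $f$ and even $p$,*

$$\mathbb E\Big|\sum_nf(\theta_n)-D\!\int\! f\Big|^p\lesssim\Big(D\!\int\!|f|^2\Big)^{p/2}+D\!\int\!|f|^p. \tag{A1}$$

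For independent uniform phases this is Rosenthal's inequality [12]. Its Poisson limit gives the same bound for a Poisson process, with the intensity measure in place of $D\int$.

*Proof.* Take $f$ real and first let $L=1$. Heine's identity expresses $\mathbb Ee^{\sum f}$ as a Toeplitz determinant, so Hadamard's inequality gives $\mathbb Ee^{\sum f}\le(\int e^f)^N$. The same inequality bounds the correlation functions by $\rho_k\le N^k$.

Put $b=(N\int f^2)^{1/2}+(N\int|f|^p)^{1/p}$ and split $f=f_1+f_2$, where $f_1=f\,1_{|f|\le b}$. The centered sum $X$ of $f_1$ satisfies $\mathbb Ee^{\pm X/b}\le e$. Also $N\int|f_2|^k\le b^k$ for $1\le k\le p$. Expanding in correlation functions therefore gives $\mathbb E(\sum|f_2|)^p\lesssim b^p$. This proves (A1) for $L=1$, and in particular $\|\mathrm{tr}\,\mathcal U_j^t\|_p\lesssim\sqrt N$ for $t\ne0$.

For the induction, center $f$ and condition on the last $L-1$ subsystems, whose combined phases we call $\theta'$. Apply the case $L=1$ to $\tilde f(\alpha)=\sum_{\theta'}f(\alpha+\theta')$. The term $N\,\mathbb E\int|\tilde f|^p$ is bounded by the induction hypothesis. Parseval's identity gives

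$$N\int|\tilde f|^2=N\sum_{t\ne0}|\hat f(t)|^2\prod_{j\ge2}|\mathrm{tr}\,\mathcal U_j^t|^2 .$$

By Minkowski's inequality, its $L^{p/2}$ norm is $\lesssim D\int f^2$. ∎

For $L\ge2$ the $x_n$ converge locally to a Poisson process of intensity $1/2\pi$, as shown for $L=2$ in Ref. [2]. We also need to control their labels. There are $O(DN^s)$ pairs of levels differing in exactly $s$ components. For $1\le s<L$, the two phases of such a pair have a bounded joint density. Hence a fixed window in $x$ contains two levels sharing a component with probability $O(1/N)$.

The $k$-tuples sharing no component have total density $\rho_k^{*L}$. Write $\rho_k/N^k=1-\chi$, where $0\le\chi\le1$ and $\int\chi=O(1/N)$. Then $\rho_k^{*L}/D^k=1+O(1/N)$ uniformly. By (A1) the other tuples do not contribute to the limiting factorial moments. The levels in a fixed window therefore become Poissonian, and they carry an independent copy of the generic array.

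We turn to the eigenvectors. The projectors $\Pi,\Pi'$ onto two different Haar columns satisfy

$$\mathbb E\,\Pi\otimes\Pi=\frac{1+\mathbb F}{N(N+1)},\qquad \mathbb E\,\Pi\otimes\Pi'=\frac{1-\mathbb F/N}{N^2-1}. \tag{A2}$$

Since $V-iA$ has bounded trace norm, it follows that $\mathbb E|a_{nm}|^2\lesssim\sum_S\|\mathrm{tr}_SV\|_F^2\lesssim1$ for all $n,m$.

Every polynomial $X$ of bounded degree $d$ in the eigenvector entries and their conjugates obeys

$$\|X\|_p\lesssim\|X\|_2. \tag{A3}$$

Indeed, $\mathrm U(N)^L$ with the Frobenius metric has logarithmic Sobolev constant $O(1/N)$ [13]. By Gross's theorem [14], its heat semigroup is a contraction from $L^2$ to $L^p$ after a time $O(\ln p/N)$. The Laplacian preserves the polynomials of degree at most $d$ and has norm at most $d^2N$ on them, which gives (A3). In particular, all moments of $a_{nm}$ are bounded.

*Appendix B: Removing distant levels.*—We treat three settings together.

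- **(T)** The model (1).
- **(I)** The same gate and eigenvectors, with independent uniform phases $\theta_n$.
- **(P)** Poisson points with an independent limit of the full generic array, whose diagonal is either kept or set to zero.

In (P), and optionally in (I), one index $0$ is a *spectator*. It belongs to none of the sets of levels below. For $\mathrm{Im}\,z>0$ put

$$h(u)=\frac i2\,\frac{1+u}{1-u},\qquad\zeta=e^{iz/D},\qquad g_n=\frac{h(\zeta z_n)+c}{D}=\frac1{2D}\cot\frac{x_n-z}{2D}+\frac cD .$$

In (P) we set $D=\infty$ and $g_n=1/(x_n-z)$. For a set $P$ of levels, let $g_P$ be the diagonal matrix equal to $g$ on $P$ and zero elsewhere. With $g'=\partial_zg$, define

$$\mathcal T_P=(1+ag_P)^{-1}a,\qquad G_P=\sum_{n\in P}\big[g_n-g_n'(\mathcal T_P)_{nn}\big],\qquad \Sigma_P=-(\mathcal T_P)_{00}.$$

The inverse exists because $\mathrm{Im}\,g_n>0$. For $M\le\sqrt D$, let $I_M$ be the set of levels with $-M\le x_n\le e^{2\pi c}M$. For $M>\sqrt D$, let it be the set of all levels.

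**Lemma 2.** *Let $\delta=1/(100L^2)$. For large $M$, all $M'\ge M$, $|z|\le M^\delta$ and $\mathrm{Im}\,z\ge M^{-\delta}$,*

$$\|G_{I_M}-G_{I_{M'}}\|_p\lesssim M^{-\delta}.$$

*If there is a spectator, the same bound holds for $\Sigma$.*

*Proof.* By telescoping along $M,M^2,M^4,\dots$ we may assume $M'\le M^2$ and $M\le\sqrt D$. Restrict all matrices to $I_{M^2}$ and the spectator. Write $X\prec Y$ if $\|X\|_p\le C_{p,\varepsilon}M^\varepsilon Y$ for all $p$ and $\varepsilon>0$. Set

$$\rho=M^\delta,\quad M_0=M^{1/(8L)},\quad w_n=\frac1{1+|x_n|},\quad T=w^{1/2}aw^{1/2},\quad\gamma=g/w,$$

with $w_0=1$ for the spectator. We have $g_n=(x_n-z)^{-1}+O(1/D)$, $|g_n'|\lesssim|x_n-z|^{-2}$ and $\mathrm{Im}\,g_n\ge\mathrm{Im}\,z/(2|x_n-z|^2)$. Therefore

$$|g_n|\lesssim\rho^2w_n,\qquad|g_n'|\lesssim\rho^4w_n^2,\qquad\mathrm{Im}\,g_n\gtrsim\rho^{-3}w_n^2. \tag{B1}$$

*Step 1: cancellation.* Let $Q=I_{M_2}\setminus I_{M_1}$, with $M_0\le M_1\le M$ and $M_1\le M_2\le M^2$. We claim that

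$$\sum_nw_n+\|T\|_F\prec1,\qquad\Big|\sum_Qg_n\Big|\prec\rho^2M_1^{-1/2},\qquad\|T\gamma_QT\|_F\prec\rho^2M_1^{-1/(2L)}. \tag{B2}$$

The first bound follows from (A1) and the bounded moments of $a$. Here we use that $\ln D\lesssim\ln M$ when $I_{M^2}$ contains all levels. The sums of $g$ over $I_{M_1}$ and over $I_{M_2}$ both have mean $c+i/2+O(\rho/M_1)$. This is the reason for the asymmetric window. The second bound now follows from (A1).

For the third, let

$$\omega=\max_{j,b}\sum_{k\in Q,\;k_j=b}w_k.$$

Apply (A1) to the $D/N$ levels with $k_j=b$, conditionally on subsystem $j$ in setting (T). Summing over $j$ and $b$ gives

$$\mathbb E\,\omega^p\lesssim N\Big[\Big(\frac{\ln M}N\Big)^p+(NM_1)^{-p/2}+\frac{M_1^{1-p}}N\Big].$$

As $M_1\le N^{L/2}$, this yields $\omega\prec M_1^{-1/L}$. In (P) distinct levels share no component, and we take $\omega=\max_Qw_k\lesssim1/M_1$.

Now condition on the positions and fix $n,m$. The average of $a_{nk}a_{km}\overline{a_{nl}a_{lm}}$ is bounded. By invariance under permutations of columns, it has a single value on all pairs $k,l$ that share no component with each other or with $n,m$. Subtracting this value gives

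$$\mathbb E\Big[\Big|\sum_{k\in Q}a_{nk}g_ka_{km}\Big|^2\,\Big|\,x\Big]\lesssim\Big|\sum_Qg_k\Big|^2+\rho^4\omega\sum_kw_k .$$

By (A3) the corresponding bound holds for every conditional moment. It passes to (P) by convergence of moments. Summing with the weights $w_nw_m$ and using Minkowski's inequality proves (B2).

*Step 2: a deterministic bound.* Let $P\supset P_0:=I_{M_0}$ and $Q=P\setminus P_0$. We claim that if $\|\gamma_P\|\,\|T\gamma_QT\|\le1/2$, then

$$\|(1+T\gamma_P)^{-1}\|+\|(1+\gamma_PT)^{-1}\|\lesssim\rho^9M_0(1+\|T\|)^2. \tag{B3}$$

Suppose $y+T\gamma_Py=f$. Take the scalar product with $\gamma_Py$ and then the imaginary part. Since $T$ is Hermitian, (B1) gives

$$\|y_{P_0}\|^2\lesssim\rho^5M_0\|y\|\,\|f\|.$$

Substituting the equation into itself gives

$$y=f-T\gamma_Qf-T\gamma_{P_0}y+(T\gamma_QT)\gamma_Py .$$

The last term has norm at most $\|y\|/2$. Inserting the bound on $y_{P_0}$ and solving for $\|y\|$ bounds the first inverse. The second follows by transposition.

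*Step 3: comparison.* Let $P=I_M$ and $P'=I_{M'}$. By (B2) and Markov's inequality, the hypothesis of Step 2 holds for both sets outside an event whose probability decays faster than any power of $M$. That event is negligible, because

$$\mathcal T_P=a-a\,[(g^{-1}+a)_{PP}]^{-1}a,\qquad\big\|[(g^{-1}+a)_{PP}]^{-1}\big\|\lesssim\rho^7, \tag{B4}$$

so all moments of $G$ and $\Sigma$ on these sets grow at most polynomially in $M$.

For $\hat{\mathcal T}_P=w^{1/2}\mathcal T_Pw^{1/2}=(1+T\gamma_P)^{-1}T$ we have the identity

$$\hat{\mathcal T}_P-\hat{\mathcal T}_{P'}=(1+T\gamma_P)^{-1}\,T(\gamma_{P'}-\gamma_P)T\,(1+\gamma_{P'}T)^{-1}. \tag{B5}$$

By (B2) and (B3) its norm is $\prec\rho^{20}M^{-1/(4L)}$, which settles $\Sigma$. With $Q=P'\setminus P$,

$$|G_P-G_{P'}|\lesssim\Big|\sum_Qg_n\Big|+\rho^4\|\hat{\mathcal T}_P-\hat{\mathcal T}_{P'}\|\sum_Pw_n+\rho^4\|\hat{\mathcal T}_{P'}\|_F\Big(\sum_Qw_n^2\Big)^{1/2}.$$

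This is $\prec\rho^{24}M^{-1/(4L)}\le M^{-2\delta}$. ∎

*Appendix C: Proof of Theorem 1.*—Pass to a subsequence on which the diagonal of the generic array also converges. We show below that the result does not depend on this choice.

*Convergence.* Let $W=\mathrm{diag}(z_n)$. The identity

$$h(X)+h(Y)=i(1-X)^{-1}(1-XY)(1-Y)^{-1},$$

together with $V^{-1}=h(\mathcal U_{\rm c})-c$, gives

$$\det(1-\zeta\,\mathcal U)=\text{const}\cdot\det(1-\zeta W)\det(1+ag). \tag{C1}$$

This extends to singular $A$ by continuity. Taking the logarithmic derivative shows that $G_P$, with $P$ the set of all levels, equals

$$G^{(N)}(z)=c+\frac1D\mathrm{tr}\,h(\zeta\,\mathcal U)=c+\frac i2+\frac iD\sum_{t\ge1}\zeta^t\,\mathrm{tr}\,\mathcal U^t .$$

The partial fraction expansion of the cotangent and invariance under a global phase give

$$\mathrm{Im}\,G^{(N)}(z)=\sum_{E\in\Xi_N}\frac{\mathrm{Im}\,z}{|E-z|^2},\qquad\int e^{-2\eta\tau}\kappa_N(d\tau)=2\,\mathrm{Var}\,\mathrm{Im}\,G^{(N)}(i\eta). \tag{C2}$$

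In (P), with the diagonal kept for now, $G_{I_M}=\mathrm{tr}(H_M-z)^{-1}$ and $\Sigma_{I_M}=v_M^\dagger(H_M-z)^{-1}v_M-a_{00}$. By Lemma 2 these converge in every $L^p$ to limits $G$ and $\Sigma$.

At fixed $M$, Appendix A shows that the truncated quantities of (T) converge in law to those of (P), jointly at finitely many $z$. The same holds for (I), and (B4) bounds the moments. Lemma 2 lets us interchange the limits in $N$ and $M$. Thus $G^{(N)}\to G$ in both (T) and (I), in law and with all moments. In (I) also $\Sigma^{(N)}\to\Sigma$, where $\Sigma^{(N)}$ uses all levels except the spectator.

The second identity in (C2) and the continuity theorem for Laplace transforms give $\kappa_N\to\kappa$, with the same limit in (T) and (I). The measures $\Xi_N(dE)/(1+E^2)$ on $\mathbb R\cup\{\infty\}$ have tight total mass and are determined by $\mathrm{Im}\,G^{(N)}$ at countably many points. Hence $\Xi_N$ converges in law, and the spectra of $H_M$ have the same limit $\Xi$. No mass escapes to infinity, since $\Xi_N$ has constant intensity. So (C2) persists in the limit, and the law of $\Xi$ determines $\kappa$.

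*The diagonal is irrelevant.* In (P), put $y_n=x_n+a_{nn}$. Mark each tuple of points by its off-diagonal entries, including those joining it to the spectator. By exchangeability and translation invariance of Lebesgue measure, the points $y_n$ have the same marked factorial moment measures as the points $x_n$. The two marked processes therefore have the same law.

The matrix $H_M$ with its diagonal is the zero-diagonal matrix with positions $y_n$, restricted to the set $P'$ of levels for which $x_n$ lies in the window. Let $P$ be the set for which $y_n$ lies in the window. Then $\mathbb E|P\triangle P'|\le\mathbb E|a_{11}|/\pi$, and the expected number of these levels with $|a_{nn}|>\sqrt M$ tends to zero. So, with probability tending to one, $P\triangle P'$ has at most $\ln M$ elements, all of weight $O(1/M)$.

At fixed $z$ this gives $\|T(\gamma_{P'}-\gamma_P)T\|\le M^{-1/2}$ with probability tending to one. Steps 2 and 3 of Appendix B then apply to $P$ and $P'$. Hence deleting the diagonal leaves the law of $(G,\mathrm{Im}\,\Sigma)$ unchanged.

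*The formula.* We work in (I) and average over one phase, as in spectral averaging for Schur functions [15]. The rank-one determinant formula gives $\det(1+ag)=\det(1+ag_P)(1-g_0\Sigma^{(N)})$, where $P$ omits only level $0$. By (C1), $\det(1-\zeta\,\mathcal U)$ thus depends on $z_0$ only through a factor $1-\zeta z_0f$, where

$$f=\frac{1-(c-i/2)\Sigma^{(N)}/D}{1-(c+i/2)\Sigma^{(N)}/D},\qquad 1-|f|^2=\frac{2\,\mathrm{Im}\,\Sigma^{(N)}/D}{|1-(c+i/2)\Sigma^{(N)}/D|^2}. \tag{C3}$$

The denominator is bounded away from zero, because $\mathrm{Im}\,\Sigma^{(N)}\ge0$.

Let $\ell=-\ln\det(1-\zeta\,\mathcal U)=\sum_t\zeta^t\mathrm{tr}\,\mathcal U^t/t$. The trace $\mathrm{tr}\,\mathcal U^t$ is homogeneous of degree $t$ in the $z_n$. Euler's identity and orthogonality of different degrees give

$$\sum_{t\ge1}\frac{K(t)}t|\zeta|^{2t}=\sum_n\mathbb E\big[\bar\ell\,z_n\partial_{z_n}\ell\big]=-D\,\mathbb E\ln(1-|\zeta f|^2).$$

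For the last equality, expand $-\ln(1-\zeta z_0f)$, average over $z_0$, and use that all levels are equivalent. At $z=i\eta$ we obtain

$$\sum_{t\ge1}\Big[1-\frac{K(t)}D\Big]\frac{e^{-2\eta t/D}}t=\mathbb E\ln\Big[1+\frac{1-|f|^2}{e^{2\eta/D}-1}\Big].$$

By (C3), the right side converges to the right side of Eq. (6). The difference of the left sides at $\eta$ and $\eta'$ converges to $\int_\eta^{\eta'}[1/y-2F(y)]dy$. Letting $\eta'\to\infty$ and using the first relation in (C4) below proves Eq. (6).

It remains to prove that, with $\Delta=\limsup\Delta_N$,

$$\mathbb E\,\mathrm{Im}\,\Sigma=\frac{\Gamma^2}2,\qquad\mathbb E(\mathrm{Im}\,\Sigma)^2\ge\frac{\Gamma^4+\Delta}4,\qquad\sup_{\eta\ge1}\|\mathrm{Im}\,\Sigma(i\eta)\|_p<\infty. \tag{C4}$$

Put $Y=D(1-f)$. By (C3), $|Y|\lesssim|\Sigma^{(N)}|$ and $\mathrm{Re}\,Y\to\mathrm{Im}\,\Sigma$ in law and with all moments. The function $f$ is holomorphic in the variables $\zeta z_n$, $n\neq0$, and equals $\langle0|\mathcal U_{\rm c}|0\rangle$ at the origin.

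The phase average of $\mathrm{Re}\,Y$ is therefore $D\langle0|A^\dagger A|0\rangle/2$. By (A2), this has mean $\Gamma^2/2+o(1)$ and second moment $(\Gamma^4+\Delta_N)/4+o(1)$. With Jensen's inequality this gives the first two claims. The law of $Y$ is invariant under rotations of $\zeta$, so $\|Y\|_p$ increases with $|\zeta|$ by subharmonicity. This gives the third claim. The same invariance shows that the law of $\mathrm{Im}\,\Sigma(E+i\eta)$ does not depend on $E$. ∎

*Appendix D: Matrix elements of flat gates.*—We use the contraction estimates behind the fourth moment theorem [16] and asymptotic independence on Wiener chaos [17], which we derive directly. For flat gates $\|V-iA\|_F\to0$, so $V$ may replace $A$ in all statements about cuts. We work along a subsequence on which the generic array converges.

Construct finitely many Haar columns from standard complex Gaussian vectors by the Gram–Schmidt procedure. After scaling by $\sqrt N$, the coefficient matrix tends to the identity in probability. Every contraction of $V$ with these Gaussian vectors is bounded in $L^2$ by Eq. (2). We may therefore compute the limiting moments of the generic array with Gaussian vectors.

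By Wick's theorem, a mixed moment of off-diagonal entries is then a finite sum of closed networks of copies of $V$. No copy is joined to itself. Suppose that a network has $k$ copies and that one copy is joined to another along exactly the legs $B$. Contract these two first, and then add the others one at a time using the Cauchy–Schwarz inequality. This gives

$$|\text{network}|\le\|V_B\|\,\|V\|_F^{k-1}. \tag{D1}$$

Entries belonging to different unordered pairs have at most one index in common. They can be joined only along a one-sided cut, so their mixed moments factorize in the limit. For a single pair, $\mathbb E\,a_{01}^r\bar a_{01}^{r'}=\delta_{rr'}\mu_r$.

The networks for $\mu_r$ match, separately for each of the $2L$ legs, the $r$ copies of $V$ with the $r$ copies of $\bar V$. For $r=2$ this gives Eq. (8), with the two trivial cuts contributing $2\Gamma^4$. If all proper cuts vanish, (D1) leaves only complete pairings of copies. The limiting entries are then independent complex Gaussians.

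Now let $L=2$ and suppose $s_\alpha^{(N)}\to s_\alpha$. Partition the four legs of each copy according to the neighbors they lead to. In a surviving network no block is one-sided. The only possible partitions are

$$\{121'2'\},\qquad\{11'\,|\,22'\},\qquad\{12'\,|\,21'\},$$

and neighboring copies have the same one. A connected component is thus either a complete pair, of value $\|V\|_F^2$, or a cycle of $2k\ge4$ copies. A cycle has value $\mathrm{tr}(V_BV_B^\dagger)^k$, with $B=\{1,1'\}$ or $B=\{1,2'\}$.

Since $(s_\alpha^{(N)})^2\lesssim1/\alpha$, the sum of these two traces tends to $\sum_\alpha s_\alpha^{2k}$. There are $k!\,(k-1)!$ labeled cycles of each kind. The exponential formula gives

$$\sum_{r\ge0}\frac{\mu_ru^r}{(r!)^2}=\exp\Big[\Gamma^2u+\sum_{k\ge2}\frac{u^k}k\sum_\alpha s_\alpha^{2k}\Big]. \tag{D2}$$

In particular $|a_{01}|$ has an exponential moment. The moments therefore determine the joint law, and the entries are independent and rotation invariant. Setting $u=-\tau^2$ and continuing analytically along the real $\tau$ axis gives Eq. (9).

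*Appendix E: Proofs of Theorems 2–4.*—We first expand $\Phi$ for a flat sequence as in Theorem 1. The method is a locator expansion, used for the Gaussian model in Ref. [18], here with a bound on the remainder.

Fix an order $k_0$, and take $z=i\eta$ and $M=\eta^{k_0/\delta}$. By Eq. (6), (C4) and Lemma 2,

$$\Phi(\eta)=\sum_{1\le q<k_0}\frac{(-1)^{q-1}}q\,\mathbb E\Big(\frac{\mathrm{Im}\,\Sigma_{I_M}}\eta\Big)^q+O(\eta^{-k_0}). \tag{E1}$$

With all matrices restricted to $I_M$, insert

$$(H_M-z)^{-1}=\sum_{0\le j<2J}(-ga)^jg+(ga)^J(H_M-z)^{-1}(ag)^J. \tag{E2}$$

The finite sum turns the $q$-th term of (E1) into a sum over $q$ closed walks that start at $0$ and return to it only at their end. Each intermediate visit carries a factor $g$ or $\bar g$, with the same choice throughout a walk.

Consider a pattern of walks with $e$ steps in total and $\nu$ distinct nonzero vertices. By Appendix D, its average over the array is a product of moments $\mu_r$. It vanishes unless every edge is traversed equally often in both directions. The underlying graph is connected, so $e$ is even and $e\ge2\nu$.

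The Poisson average gives, for each nonzero vertex, a factor

$$\int_{-M}^M\frac{dx}{2\pi}\,g^j\bar g^{j'}=\eta^{1-j-j'}\big[c_{jj'}+O(\eta/M)\big].$$

Here $c_{10}=-c_{01}=i/2$, and $c_{j0}=c_{0j}=0$ for $j\ge2$. There are $e-q$ intermediate visits. The pattern therefore contributes to $\Phi$ at order $\eta^{-k}$, where $k=e-\nu\ge e/2$. Only finitely many patterns occur at each order.

The remainder in (E2) changes $\Sigma_{I_M}$ by at most $\eta^{-1}\|(ag)^Jv_M\|\,\|(a\bar g)^Jv_M\|$. The moment $\mathbb E\|(ag)^Jv_M\|^{2q}$ is a sum over $q$ walks with $2qJ$ weighted visits and $q$ unweighted ones, and with $\nu\le q(J+1)$. The same counting bounds it by $O(M^q\eta^{q(1-J)})$, and likewise with $\bar g$. For large $J$ the remainder is $O(\eta^{-k_0})$ in every $L^p$. This proves that the asymptotic expansion exists.

If some edge is traversed at least $2r$ times, then $e\ge2r+2(\nu-1)$, and so $k\ge2r+\nu-2$. At order $k=2r-1$ this leaves only $r$ two-step walks to a single vertex. Their contribution is

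$$\frac{(-1)^{r-1}}r\mu_r\int\frac{dx}{2\pi(x^2+\eta^2)^r}=\frac{(-1)^{r-1}}r\binom{2r-2}{r-1}\frac{\mu_r}{(2\eta)^{2r-1}} .$$

All other patterns at this order involve only lower moments.

For $k\le3$, apart from the $\mu_2$ term, only trees with every edge traversed twice occur. In such a tree each nonzero vertex belongs to a single walk. Unless it is a leaf, it gives a vanishing factor $c_{j0}$ or $c_{0j}$. Only stars centered at $0$ remain, and they give the expansion of $\ln(1+\Gamma^2/2\eta)$. This proves Eq. (7).

*Proof of Theorem 3.* Every subsequence has a further subsequence to which Theorem 1 applies. Along it, Eq. (6) and (C4) give $\Phi=\Gamma^2/2\eta+O(\eta^{-2})$ and

$$\Phi(\eta)\le\frac{\Gamma^2}{2\eta}-\frac{\Gamma^4+\Delta}{8\eta^2}+O(\eta^{-3}).$$

If the sequence is not flat, we choose the subsequence with $\Delta>0$, which excludes the expansion in (a). If it is flat, Eq. (7) gives that expansion. The coefficients found above then determine the $\mu_r$ recursively from $\kappa$. They are thus the same along all subsequences, which proves (b). ∎

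*Proof of Theorem 2.* Condition 1 implies condition 2 by Appendix D and Theorem 1. Condition 2 implies condition 3, because the law of $\Xi$ determines every subsequential limit of $\kappa_N$.

Assume condition 3. By Theorem 3(a), $\Gamma'=\Gamma$ and the sequence is flat. Equation (7) then forces the Gaussian value $\mu_2=2\Gamma^4$. Since $\|A_B\|^4\le\mathrm{tr}(A_BA_B^\dagger)^2$, Eq. (8) gives condition 1. ∎

*Proof of Theorem 4.* If the $s_\alpha^{(N)}$ converge, Appendix D shows that the off-diagonal generic array converges to a law depending only on $(\Gamma;s)$. Theorem 1 gives the convergence of $\Xi_N$ and $\kappa_N$, and shows that the law of $\Xi$ determines $\kappa$.

Conversely, suppose that $\kappa_N\to\kappa$. By Theorem 3(b) and (D2), $\kappa$ determines $\Gamma$ and all sums $\sum_\alpha s_\alpha^{2k}$, $k\ge2$, for any subsequential limit $s$. Letting $k\to\infty$ recovers $s_1$. Subtracting its contribution and repeating recovers all $s_\alpha$. Hence $s^{(N)}$ converges, and $\kappa$ determines its limit. ∎

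*Appendix F: Proof of Theorem 5.*—The rescaled gates are weak and flat, with limiting array $\lambda a$. The function $\Sigma_\lambda/\lambda^2$ is the self-energy of the array in which only the entries not involving $0$ are multiplied by $\lambda$. For that array (B2), and hence Lemma 2, holds uniformly in $\lambda\in[0,1]$. We may therefore interchange the limits $M\to\infty$ and $\lambda\to0$.

Let $\sigma_\lambda$ be the measure on $\mathbb R$ in the Herglotz representation of $\Sigma_\lambda/\lambda^2$. It is carried by $\Xi_\lambda$, since this holds at finite $M$ and is preserved under joint vague convergence. As $\lambda\to0$,

$$\Xi_\lambda\to\sum_k\delta_{x_k},\qquad\sigma_\lambda\to\sum_k|a_{0k}|^2\delta_{x_k}$$

in probability, and so almost surely along subsequences. The $x_k$ are distinct. Hence $\sigma_\lambda$ has mass tending to $|a_{0k}|^2$ at a single point $E_k\to x_k$. For every $k$,

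$$u(E):=\frac{\mathrm{Im}\,\Sigma_\lambda(E+i\lambda y)}{\lambda y}\ge\frac{\lambda^2\sigma_\lambda(\{E_k\})}{(E-E_k)^2+\lambda^2y^2}.$$

Let $\varphi(u)$ be either $\ln(1+u)$ or $u-\ln(1+u)$. Both functions are nonnegative and increasing. By stationarity, $\mathbb E\varphi(u(0))=\mathbb E\int_0^1\varphi(u(E))\,dE$. Substitute $E=E_k+\lambda x$ near each $x_k\in(0,1)$ and apply Fatou's lemma. This gives

$$\liminf_{\lambda\downarrow0}\lambda^{-1}\mathbb E\varphi(u(0))\ge\int\frac{dx}{2\pi}\,\mathbb E\,\varphi\Big(\frac{|a_{01}|^2}{x^2+y^2}\Big).$$

The two right sides add up to $\Gamma^2/2y$. By (C4), the two quantities $\lambda^{-1}\mathbb E\varphi(u(0))$ have this same sum for every $\lambda$. Both lower bounds are therefore limits. For $\varphi(u)=\ln(1+u)$ the integral equals $\mathbb E[\sqrt{y^2+|a_{01}|^2}-y]$, and Eq. (6) completes the proof. ∎
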